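# Which Decision Makers Agree with Center-outward Stochastic Dominance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dominance is useful because a large class of decision makers accepts its verdicts. Ma, Liu and Zhuang (2025) defined first- and second-order multivariate stochastic dominance (MSD) by averaging the Euclidean norm over center-outward quantile contours and regions. We determine who accepts these orders. In every dimension $d\ge2$, a stable index that is monotone for either order must be a function of the mean norm alone. Stable indices include all expected utilities with a continuous utility, and all functionals that are Hölder continuous with exponent above $1/2$ in the 1-Wasserstein distance. The exponent $1/2$ is sharp. We then find all inequalities between $L^q$ norms that first-order MSD implies up to a constant. In particular, a bounded random vector can dominate one with infinite variance if and only if $d\ge4$.

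## 1 Introduction

### 1.1 Background and Motivation

On the real line, stochastic dominance has two equivalent descriptions. One compares quantile functions or their integrals. The other requires a unanimous preference among all agents with increasing, or increasing and concave, utility. The first description makes dominance testable, and the second gives the test its economic meaning.

Ma et al. (2025) extended the first description to $\mathbb R^d$ using the center-outward quantiles of Hallin et al. (2021). In their first-order relation, $X$ dominates $Y$ if each quantile contour of $X$ is on average at least as far from the origin as the corresponding contour of $Y$. Their second-order relation uses quantile regions. For spherical laws, these are the classical orders applied to $\|X\|$ and $\|Y\|$.

We ask what becomes of the second description: *which decision makers prefer $X$ to $Y$ whenever $X$ dominates $Y$?*

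**Example 1.1** (Risk within a contour). Let $X$ take each of the values $(\pm1,0)$ with probability $1/6$ and each of $(0,\pm\sqrt3)$ with probability $1/3$. Its quantile function is the gradient of $\max\{|u_1|,\sqrt3|u_2|\}$, which is constant along rays. Every contour therefore has average norm $(1+2\sqrt3)/3$. If $Y$ is uniform on the circle of that radius, each vector dominates the other. Yet every agent whose utility is a strictly concave function of the norm prefers $Y$.

The example leaves many possibilities open, such as utilities that depend on direction, rank-dependent preferences, risk measures and smoothed contour averages. We treat them together.

### 1.2 Existing Approaches

Three lines of work bear on the question.

(i) **Orders generated by utilities** are studied systematically by Müller (1997). Rioux et al. (2024) and Müller and Wiesel (2026) use optimal transport to test and relax such orders. Here a class of agreeing agents is known from the start.

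(ii) **Comparisons based on transport quantiles** include the rank-dependent utilities of Galichon and Henry (2012) and the Lorenz and Kakwani functions of Hallin and Mordant (2022). The second-order contribution function of Ma et al. is the Kakwani function of $\|X\|$ with respect to $X$. Van der Laag et al. (2025) compare quantile maps coordinatewise at every point, which yields a monotone coupling. Averaging over contours yields no such coupling.

(iii) **Stability of transport maps** was studied by Gigli (2011) and Delalande and Mérigot (2023), among others. For bounded targets and a uniform source on a convex body, the sharp $L^2$ Hölder exponents are now known. They are $1/4$ in the Wasserstein distance $W_1$ (due to Mérigot; see Wang and Wang, 2026) and $1/3$ in $W_2$ (OpenAI, 2026, which gives a three-atom example). Our construction uses an instability with the latter scaling. The new point is that it can be steered to produce a prescribed change in all contour averages at once.

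The closest earlier statement that we know is Example 2.1 of Ma et al., which argues that variance does not determine their order. We know of no earlier characterization of the indices or the moments that the order controls.

### 1.3 Our Contributions

First, we call an index *stable* if moving a fraction $\eta$ of the mass by at most $\eta$ changes it by $o(\eta)$. We prove that the only stable indices consistent with MSD are the nondecreasing functions of $\mathbb E\|X\|$. This holds even if consistency is required only for smooth positive densities on convex bodies, and it also holds within the symmetric laws. It fails if $o(\eta)$ is replaced by $O(\eta)$.

Second, we determine all pairs $(q,r)$ for which first-order dominance gives $\|Y\|_q\le C\|X\|_r$. The main tool is an inequality with optimal exponent that bounds the gradient of a convex function in a ball by its average size on the boundary.

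Section 2 characterizes the consistent indices, Section 3 compares moments, and Section 4 concludes. Appendix A collects preliminaries and Appendix B contains the proofs.

## 2 Indices Consistent with MSD in $\mathbb R^d$ ($d\ge2$)

### 2.1 Preliminary: contribution functions

Let $\mathbb S^d$ be the open unit ball and $\sigma$ the uniform probability on the unit sphere $\mathcal S^{d-1}$. Let $U$ have the spherical uniform law $\mathrm U_d$: its norm is uniform on $(0,1)$ and independent of its direction, which has law $\sigma$.

By McCann (1995), every random vector $X$ has the law of $\nabla\psi(U)$ for a convex function $\psi$ on $\mathbb S^d$, unique up to a constant. We call $\psi$ the *potential* of $X$. Its gradient is the center-outward quantile function. A bounded $X$ has a Lipschitz potential. A *symmetric* $X$, meaning one with the same law as $-X$, has an even potential.

**Definition 1** (Ma et al., 2025). The first- and second-order *contribution functions* of $X$ are
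$$
\mathrm M_X(p)=\int\|\nabla\psi(p\theta)\|\,d\sigma(\theta),\qquad \mathbb M_X(p)=\int_0^p\mathrm M_X(t)\,dt. \tag{1}
$$
We write $X\succeq^1Y$ if $\mathrm M_X\ge\mathrm M_Y$ a.e. on $(0,1)$, and $X\succeq^2Y$ if $\mathbb M_X\ge\mathbb M_Y$ on $(0,1)$.

Integration gives
$$
X\succeq^1Y\ \Longrightarrow\ X\succeq^2Y\ \Longrightarrow\ \mathbb E\|X\|\ge\mathbb E\|Y\|. \tag{2}
$$

**Remark 1.** Ma et al. introduce $\mathrm M_X$ as a density-weighted surface average over the contour and then rewrite it as (1). In general the two weightings differ by a coarea factor. We use (1), which is the quantity their estimators target. The relation $\succeq^2$ is unaffected by this choice.

### 2.2 Stable indices

Throughout, $\mathcal L$ is either the class of all compactly supported laws on $\mathbb R^d$ or its symmetric subclass. An *index* is a map $V:\mathcal L\to\mathbb R$, and $V(X)$ is its value at the law of $X$. *Bounded convergence* means weak convergence with supports in a common ball.

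Two laws are *$\eta$-close* if they can be coupled so that $\mathbb P(X\ne Y)\le\eta$ and $\|X-Y\|\le\eta$ almost surely. An index is *stable* if it satisfies the following two assumptions.

**Assumption 1.** $V$ is continuous under bounded convergence.

**Assumption 2.** For each ball, the supremum of $|V(X)-V(Y)|$ over $\eta$-close laws in $\mathcal L$ supported in that ball is $o(\eta)$ as $\eta\to0$.

**Example 2.1.** The following indices are stable.

(i) The index $\mathbb E\,g(X_1,\dots,X_k)$, where $g$ is continuous and the $X_i$ are independent copies of $X$. The integrand changes with probability at most $k\eta$, and then by $o(1)$. This covers expected utility, covariances and Gini's mean difference.

(ii) Any index that, for laws in each ball, is Lipschitz in some $W_r$ with $1\le r<\infty$, or Hölder in $W_1$ with exponent above $1/2$. Indeed, $\eta$-close laws satisfy $W_r\le\eta^{1+1/r}$. This covers expected shortfalls and trimmed means of any Lipschitz function of $X$.

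(iii) Any locally Lipschitz function of finitely many stable indices.

Call a law *regular* if its support is a convex body on which it has a smooth positive density.

**Definition 2.** An index $V$ *respects* $\succeq^j$ if $V(X)\ge V(Y)$ for all regular laws in $\mathcal L$ with $X\succeq^jY$.

### 2.3 Characterization of the consistent indices

Our main result says that a stable index can draw nothing from dominance beyond the last inequality in (2).

**Proposition 1.** *Let $d\ge2$. Under Assumptions 1 and 2, the following are equivalent:*

*(i) $V$ respects $\succeq^1$;*

*(ii) $V$ respects $\succeq^2$;*

*(iii) $V(X)=v(\mathbb E\|X\|)$ on $\mathcal L$ for a nondecreasing function $v$.*

**Corollary 1.** *Let $g:\mathbb R^d\to\mathbb R$ be continuous and $j\in\{1,2\}$. Then $\mathbb Eg(X)\ge\mathbb Eg(Y)$ for all regular $X\succeq^jY$ if and only if $g(x)=a\|x\|+b$ with $a\ge0$.*

The proof places a mass of order $\eta$ near the midpoint of two atoms. This mass comes from a thin slab in the ball. Moving it by $O(\eta)$ can reshape the slab, and so shift contribution of order $\eta$ between quantile levels. We alternate $1/\eta$ such moves with dominance relations to pass from one law to another with larger mean norm. For a stable index, the total cost of the moves tends to zero.

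For $d=1$, the index $\mathbb M_X(p)$ is Lipschitz in $W_1$, so Proposition 1 is false. For $d\ge2$, this index lies exactly at the threshold.

**Proposition 2.** *Let $p\in(0,1)$. If $\|X\|,\|Y\|\le R$ almost surely, then*
$$
|\mathbb M_X(p)-\mathbb M_Y(p)|\le C_{d,p}\sqrt{R\,W_1(X,Y)}.
$$

The indices $\mathbb M_X(p)$ respect both orders and jointly determine $\succeq^2$. Spherical laws show that they are not functions of the mean norm. Hence $o(\eta)$ cannot be weakened to $O(\eta)$ in Proposition 1, and the Hölder exponent $1/2$ cannot be included.

**Remark 2.** The tests of Ma et al. use the entropic quantile map $\mathbf Q^\varepsilon_X$. Their second-order statistic estimates
$$
\mathbb M_X^\varepsilon(p)=\mathbb E\big[\|\mathbf Q^\varepsilon_X(U)\|;\ \|U\|\le p\big].
$$
For laws in the centered ball of radius $R\ge1$, Divol et al. (2024, Corollary 3.3) give $\|\mathbf Q^\varepsilon_X-\mathbf Q^\varepsilon_Y\|_{L^2(\mathrm U_d)}\le(1+2R^2/\varepsilon)W_2(X,Y)$. So $\mathbb M^\varepsilon_X(p)$ is stable. It equals $p\|x\|$ at a constant $x\neq0$ and is smaller at the uniform law on $\{\pm x\}$, so it is not a function of the mean norm.

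Consequently, for every $\varepsilon>0$ and $p\in(0,1)$ there are regular $X\succeq^1Y$ with $\mathbb M^\varepsilon_X(p)<\mathbb M^\varepsilon_Y(p)$. By Proposition 1, every stable regularization that retains more than the mean norm has the same defect.

**Remark 3.** Assumption 2 is uniform over the laws in a ball. Our result is therefore compatible with differentiability of transport maps at a fixed smooth law, as in González-Sanz and Sheng (2024).

## 3 Moment Comparison under MSD

Write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, and let $\|X\|_\infty$ be the essential supremum of $\|X\|$. Corollary 1 excludes exact comparison of any moment of order $q\ne1$. We now ask what holds up to a constant.

### 3.1 A contour controls the region it encloses

Set $q_*=(d+1)/(d-1)$.

**Proposition 3.** *For every convex $\psi$ on $\mathbb S^d$ and almost every $p\in(0,1)$,*
$$
\big(\mathbb E\|\nabla\psi(pU)\|^{q_*}\big)^{1/q_*}\le C_d\int\|\nabla\psi(p\theta)\|\,d\sigma(\theta).
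$$

For comparison, the Sobolev inequality in the ball, applied to $\nabla\psi$, gives only the exponent $d/(d-1)$ with respect to Lebesgue measure. The next result shows that $q_*$ is optimal.

### 3.2 Sharp moment exponents

Define $q_d(r)$ by
$$
\frac1{q_d(r)}-1=
\begin{cases}
\dfrac{2}{d+1}\left(\dfrac1r-1\right),&1\le r\le\infty,\\[2mm]
\dfrac{d+1}{2}\left(\dfrac1r-1\right),&0<r\le1.
\end{cases}
$$
Then $q_d(1)=1$, $q_d(\infty)=q_*$, and $q_d(r)<r$ for $r\ne1$.

**Proposition 4.** *Let $d\ge2$, $0<q<\infty$ and $0<r\le\infty$. There is a constant $C=C_{d,q,r}$ such that*
$$
X\succeq^1Y\ \Longrightarrow\ \|Y\|_q\le C\|X\|_r \tag{3}
$$
*for all random vectors in $\mathbb R^d$ if and only if either $q<q_d(r)$, or $q=q_d(r)$ and $r\in\{1,\infty\}$.*

*For $r\le1$, the same equivalence holds for $\succeq^2$. The condition remains necessary among symmetric laws and, when $r<\infty$, among regular symmetric laws.*

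**Remark 4.** A vector that is first-order dominated by a bounded one has a finite third moment if $d=2$ and a finite variance if $d=3$. For $d\ge4$, consider
$$
Y=\operatorname{sign}(U_1)(1-|U_1|)^{-(d+1)/4}e_1 .
$$
By (12) below, $Y$ has infinite variance and $\mathrm M_Y$ is bounded. So the uniform law on a large enough sphere dominates it.

## 4 Conclusion

Among stable indices, center-outward dominance is respected only by functions of the mean norm. In particular, the only expected-utility agents who always accept it are risk neutral in $\|X\|$. The remaining information in the order is carried by indices with square-root sensitivity to $W_1$ perturbations. Dominance still controls other moments, with an exact dimension-dependent loss in the exponent.

We have treated the Euclidean weight, which is the standing choice of Ma et al. Other weights, and the best constant in Proposition 3, are not determined here.

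## Appendix A Preliminaries

We write $\mathrm M_\psi$, $m(\psi)$ and $V(\psi)$ for the first-order contribution function, the mean norm and the index of $\nabla\psi(U)$. The radial derivative $\psi'(p,\theta)=\partial_p\psi(p\theta)$ is nondecreasing in $p$ and satisfies
$$
\psi'(p,\theta)\ge y\cdot\theta\qquad\text{for every }y\in\partial\psi(0). \tag{4}
$$

### A.1 Three facts about convex functions

Call a convex Lipschitz function on a centered ball *tame* if it is differentiable almost everywhere on each centered sphere inside that ball.

**(F1)** Suppose convex functions $\psi_n$ with a common Lipschitz constant converge pointwise to $\psi$. Then the associated laws converge boundedly. If all the functions are tame, then $\mathrm M_{\psi_n}\to\mathrm M_\psi$ uniformly on compact sets of positive radii inside the ball.

Both statements follow by dominated convergence from Rockafellar (1970, Theorem 24.5): if $u_n\to u$ and $\psi$ is differentiable at $u$, then subgradients of $\psi_n$ at $u_n$ converge to $\nabla\psi(u)$.

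**(F2)** If $\psi$ is smooth and convex and $a\ge0$, then
$$
\int\|\nabla\psi(p\theta)+a\theta\|\,d\sigma(\theta)\ge\max\{a,\mathrm M_\psi(p)\}.
$$
Indeed, the fields $\nabla\psi$ and $\nabla\psi/(\|\nabla\psi\|^2+\epsilon)^{1/2}$ have nonnegative divergence, and hence nonnegative flux through the sphere. Taking the inner product of $\nabla\psi+a\theta$ with $\theta$ gives the bound $a$. Taking it with the second field and letting $\epsilon\to0$ gives the other bound.

**(F3)** If $\psi\ge0$ is convex, $r,\delta>0$, $p\le1$ and $\|z\|\le p-\delta$, then
$$
\psi(z)^r\le C_d\,\delta^{-(d-1)/2}\int\psi(p\theta)^r\,d\sigma(\theta).
$$
Indeed, $\psi\ge\psi(z)$ on a half-space containing $z$. That half-space covers a fraction at least $c_d\delta^{(d-1)/2}$ of the sphere of radius $p$.

### A.2 Approximation by regular laws

**Lemma 1.** *Let $F:\mathcal L\times\mathcal L\to\mathbb R$ be continuous under bounded convergence, with $F(X,Y)\ge0$ for all regular $X\succeq^1Y$ in $\mathcal L$. Then $F(X,Y)\ge0$ for all pairs in $\mathcal L$ that have tame potentials and satisfy $\inf_p(\mathrm M_X-\mathrm M_Y)>0$.*

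*Proof.* Suppose $F(X,Y)<0$ for such a pair, with potentials $\psi$ and $\phi$. We turn it into a regular ordered pair by finitely many modifications. By (F1), each can be taken small enough to keep $F$ negative, which gives a contradiction.

First replace the potentials by $\psi(\tau u)/\tau$ and $\phi(\tau u)/\tau$, with $\tau<1$ close to $1$. They are now tame on a larger ball, and $\mathrm M_\psi-\mathrm M_\phi\ge3\gamma$ on $(0,1]$ for some $\gamma>0$. Next we make both affine near the origin, in a way that depends on $\mathcal L$.

*The symmetric class.* Normalize $\psi(0)=\phi(0)=0$, so that both are nonnegative. Let $\xi_\delta$ be smooth and convex, zero on $[0,\delta]$, and of slope one on $[2\delta,\infty)$. Replace $\phi$ by $\xi_\delta\circ\phi$. This does not increase $\mathrm M_\phi$, and the new function vanishes on a ball of some radius $2p_0>0$. Then replace $\psi$ by $\xi_{\delta'}\circ\psi$, with $\delta'$ so small that a positive gap remains on $[p_0,1]$.

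*The class of all laws.* For almost every $x$, and then almost every $c$, the function $\max\{\psi,x\cdot u+c\}$ is tame. To see this, let
$$
N_x=\{u:\nabla\psi(u)-x\in\mathbb Ru\}.
$$
Since $d\ge2$, Fubini's theorem shows that $N_x$ is Lebesgue null for almost every $x$. By the coarea formula, for almost every $c$ the level set $\{\psi-x\cdot u=c\}$ meets $N_x$ in an $\mathcal H^{d-1}$-null set. On any centered sphere, the tangential gradient of $\psi-x\cdot u$ vanishes at almost every point of this level set, so almost all such points lie in $N_x$. The level set therefore meets each sphere in a null set, which proves tameness.

Let $x_*$ have the largest norm in $\partial\psi(0)$, and let $y_*$ have the smallest norm in $\partial\phi(0)$. On a ball of some radius $p_0>0$ we have
$$
\|\nabla\psi\|\le\|x_*\|+\gamma/2,\qquad \|\nabla\phi\|\ge\|y_*\|-\gamma/2.
$$
Replace $\psi$ by a tame function $\max\{\psi,x\cdot u+c\}$, with $c>\psi(0)$ and $(x,c)$ close to $(x_*,\psi(0))$. Modify $\phi$ likewise, using $y_*$. For $p\le p_0$, $\mathrm M_\psi$ falls by at most $\gamma$ and $\mathrm M_\phi$ rises by at most $\gamma$. By (F1), a positive gap also remains on $[p_0,1]$.

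In either class, now mollify both functions with a narrow even kernel. They become smooth and stay affine near the origin. By (F1), for all small $\epsilon>0$,
$$
\text{at each }p\in(0,1],\quad\text{either }\ \mathrm M_\phi(p)=0\ \text{ or }\ \mathrm M_\phi(p)+\epsilon\le\mathrm M_\psi(p). \tag{5}
$$

Let $\chi_\delta$ be smooth and nondecreasing, zero on $[0,1-2\delta]$ and one on $[1-\delta,1]$. Add to $\psi$ and $\phi$ the radial convex functions whose radial derivatives are, respectively,
$$
\epsilon p^{1/d}+R_1\chi_{2\delta}(p)\qquad\text{and}\qquad\epsilon p^{1/d}+R_2\chi_\delta(p).
$$
Choose $\epsilon$ small, then $R_2$ large, then $R_1\ge R_2+\epsilon+\operatorname{Lip}\phi$, and finally $\delta$ small. By (F2) and (5), the new contribution functions are ordered for $p\le1-2\delta$. By (F2) and the choice of $R_1$, they are ordered for the remaining $p$.

Each new gradient is injective on the closed ball and has a smooth positive definite Jacobian away from the origin. Near the origin it is a translate of $p\theta\mapsto\epsilon p^{1/d}\theta$, which sends $\mathrm U_d$ to a constant density. Both densities are therefore smooth and positive on their supports.

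The boundary of the first support is parametrized by $(R_1+\epsilon)\theta+\nabla\psi(\theta)$. For large $R_1$, this is a dilate of a small $C^2$ perturbation of the unit sphere, so it bounds a convex body. The same holds for the second support. Both laws are thus regular. ∎

## Appendix B Proofs

### Proof of Proposition 1

By (2), (iii) implies (ii) and (ii) implies (i). Assume (i). Call a maximum of finitely many affine functions *polyhedral*.

**Claim.** *Let $\psi_0,\psi_1$ be polyhedral potentials of laws in $\mathcal L$, at least one of them even. If $m(\psi_0)<m(\psi_1)$, then $V(\psi_0)\le V(\psi_1)$.*

The claim implies (iii). Put $v(a)=V(a|u_1|)$ for $a\ge0$. This function is continuous, and it is nondecreasing by the claim. Any Lipschitz potential is a limit of maxima of finitely many tangent planes, and these maxima can be chosen even if the potential is even. The claim and (F1) therefore give $v(a)\le V(X)\le v(b)$ whenever $0\le a<\mathbb E\|X\|<b$. So $V(X)=v(\mathbb E\|X\|)$, the case $X=0$ being immediate.

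We prove the claim in six steps.

*Step 1: two rays.* Take a finite family $\mathcal A$ of hyperplanes, invariant under $u\mapsto-u$, such that $\psi_0$ and $\psi_1$ are affine on each component of the complement of $\bigcup\mathcal A$. One potential has the subgradient $0$ at the origin. Let $y$ be a subgradient of the other there.

Choose linearly independent unit vectors $\theta_1,\theta_2$ with $y\cdot\theta_j\ge0$ such that the sets
$$
Z_j=\Big\{p\in(0,1]:p\theta_j\in\textstyle\bigcup\mathcal A\Big\}
$$
are finite and disjoint. This is possible because, for $d\ge2$, a hyperplane meets a sphere in a null set.

Let $n_j\perp\theta_j$ be a unit vector in the span of $\theta_1$ and $\theta_2$. Then $n_{3-j}\cdot\theta_j\ne0$. For $t\in[0,1]$, put
$$
\psi_t=(1-t)\psi_0+t\psi_1,\qquad\psi_t^\kappa=\psi_t+\kappa|n_1\cdot u|+\kappa|n_2\cdot u|.
$$
For small $\kappa>0$, the number $\Delta=m(\psi_1^\kappa)-m(\psi_0^\kappa)$ is positive. By Assumption 1, it suffices to prove $V(\psi^\kappa_0)\le V(\psi^\kappa_1)$ for each such $\kappa$. Fix one.

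*Step 2: a path with increasing mean norm.* The function $t\mapsto m(\psi_t^\kappa)$ is Lipschitz. It is positive because $\psi_t^\kappa$ is never constant. Hence
$$
\lambda_t=\frac{m(\psi_0^\kappa)+t\Delta}{m(\psi_t^\kappa)}
$$
is positive and Lipschitz, with $\lambda_0=\lambda_1=1$. The contribution function $\mathrm M_t$ of $\lambda_t\psi_t^\kappa$ has integral $m(\psi_0^\kappa)+t\Delta$ and has the form
$$
\mathrm M_t(p)=\sum_Eb_E(t)a_E(p),\qquad a_E(p)=\sigma\{\theta:p\theta\in E\}.
$$
Here $E$ ranges over the cells cut out by $\mathcal A$, $n_1^\perp$ and $n_2^\perp$. Each $b_E$ is Lipschitz. Each $a_E$ is continuous on $(0,1]$ and constant near $0$.

Let $\eta=1/N$ and $t\in\{0,\eta,\dots,1-\eta\}$. All bounds below are uniform in $t$, $p$ and large $N$. Fix polynomials $\tilde a_E$ that have the same integrals as the $a_E$ and are uniformly close to them. If they are close enough, then
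$$
h=\eta^{-1}\sum_E\{b_E(t+\eta)-b_E(t)\}\tilde a_E-\Delta
$$
satisfies
$$
\int_0^1h=0,\qquad\|h\|_{C^3}=O(1),\qquad\mathrm M_{t+\eta}-\mathrm M_t\ge\eta(h+\Delta/2). \tag{6}
$$

*Step 3: splitting $h$ between the rays.* Fix smooth functions $\beta_1,\beta_2$ on $[0,1]$ with $\beta_1+\beta_2=1$ and $\beta_j=0$ near $Z_j$. Put
$$
h_j(p)=\frac d{dp}\Big(\beta_j(p)\int_0^ph\Big).
$$
Then $h=h_1+h_2$. For each component $I$ of $[0,1]\setminus Z_j$ we have $\int_Ih_j=0$, and $h_j|_I$ is supported in a fixed compact interval $I'\subset I$.

The function $\lambda_t(\psi_t+\kappa|n_{3-j}\cdot u|)$ has a constant gradient $x=x_{j,I}(t)$ along the segment $\{p\theta_j:p\in I,\ p>0\}$. By (4) and the choice of $\theta_j$,
$$
x\cdot\theta_j\ge\lambda_t\kappa|n_{3-j}\cdot\theta_j|>0 .
$$
So $x\notin\mathbb Rn_j$. For $p\in I$, define
$$
\gamma_j(p)=\tfrac12\|x+\lambda_t\kappa n_j\|+\tfrac12\|x-\lambda_t\kappa n_j\|-\|x\|.
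$$
This is constant on $I$. By the strict triangle inequality and compactness in $t$, it is bounded away from zero. Thus $h_j/\gamma_j$, extended by zero on $Z_j$, is bounded in $C^3$.

*Step 4: inserting two slabs.* For each $j$, use the coordinates
$$
u=p\big(s\,n_j+\sqrt{1-s^2}\,\omega\big),\qquad\omega\in\mathcal S^{d-1}\cap n_j^\perp .
$$
For $d=2$, $\omega$ takes the two values $\pm\theta_j$. Under $\mathrm U_d$, the variables $p,s,\omega$ are independent and $s$ is symmetric. The function $G(a)=\mathbb P(|s|\le a)$ extends smoothly through $a=0$, with $G'(0)>0$.

Fix $s_0\in(0,1/2)$ so small that the truncated cones
$$
K_{j,I}=\{u\neq0:\ p\in I',\ |s|\le s_0,\ \|\omega-\theta_j\|\le s_0\}
$$
miss $\bigcup\mathcal A$ and satisfy $|n_{3-j}\cdot u|>s_0\|u\|$. These cones are disjoint. Fix a smooth function $\zeta_j(\omega)\ge0$ with mean one, supported in $\|\omega-\theta_j\|\le s_0$. In the symmetric class, replace $\zeta_j$ by its even part; everything said below about $K_{j,I}$ then also applies to $-K_{j,I}$, with $-x$ in place of $x$.

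For a large constant $A$, define $w^0$ and $w_j$ by
$$
w^0(p)=A\eta(1+p),\qquad G\big(w_j(p,\omega)\big)=G\big(w^0(p)\big)-\eta\,\zeta_j(\omega)\frac{h_j(p)}{\gamma_j(p)}. \tag{7}
$$
Consider the functions
$$
\Psi_t=\lambda_t\Big(\psi_t+\kappa\sum_{j=1}^2\max\{|n_j\cdot u|,\,pw^0\}\Big),\qquad
\widetilde\Psi_t=\lambda_t\Big(\psi_t+\kappa\sum_{j=1}^2\max\{|n_j\cdot u|,\,pw_j\}\Big).
$$
The first formula also defines $\Psi_1$, and it clearly gives a convex function.

To check that $\widetilde\Psi_t$ is convex, write $w_j=w^0+\eta k$. With $z=-\zeta_jh_j/\gamma_j$,
$$
k=z\int_0^1(G^{-1})'\big(G(w^0)+\tau\eta z\big)\,d\tau .
$$
Once $\eta$ and $A\eta$ are small, $\|k\|_{C^3}\le C_0$ with $C_0$ independent of $A$. On $\{|s|<1/2\}$, the function $p\,k(0,\omega)$ is homogeneous of degree one. Its Hessian annihilates $u$ and is therefore bounded below by $-C_1\nabla^2\|u\|$. The remainder $p\{k(p,\omega)-k(0,\omega)\}$ has Hessian bounded by $C_1$. Here $C_1$ is also independent of $A$.

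Fix $A>\max\{C_0,C_1\}$. Then
$$
pw_j=A\eta(\|u\|+\|u\|^2)+\eta pk
$$
has nonnegative Hessian on $\{|s|<1/2\}$, and $0<w^0,w_j<s_0$ for small $\eta$. For $|s|>s_0$, the $j$th maximum equals $|n_j\cdot u|$. It is therefore locally convex on the punctured ball. Since it is continuous at the origin and $d\ge2$, it is convex.

The functions $\Psi_t$ and $\widetilde\Psi_t$ are uniformly Lipschitz, and they are even in the symmetric class. They are tame, because they are smooth away from finitely many hyperplanes and the graphs $|s|=w^0$ and $|s|=w_j$.

*Step 5: comparing $\Psi_t$ with $\widetilde\Psi_t$.* The two functions agree outside the cones. Let $w$ stand for $w^0$ or $w_j$, as appropriate. On $K_{j,I}$, the gradient is
$$
x+\lambda_t\kappa n_j\ \text{ if }s>w,\qquad x-\lambda_t\kappa n_j\ \text{ if }s<-w,\qquad x+O(\eta)\ \text{ if }|s|<w. \tag{8}
$$
By (7) and $\int_Ih_j=0$, the slab $\{|s|<w\}\cap K_{j,I}$ has exactly the same mass for both choices of $w$. By symmetry in $s$, so does each of its two sides.

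The two laws therefore differ only through the slabs. These have mass $O(\eta)$, and each is sent within $O(\eta)$ of its point $x$. So the laws are $O(\eta)$-close, and Assumption 2 gives
$$
V(\widetilde\Psi_t)=V(\Psi_t)+o(\eta). \tag{9}
$$

At level $p$, (7) changes the spherical measure of the $j$th slab by $-\eta h_j(p)/\gamma_j(p)$. By (8), the norm averages to $\|x\|+\gamma_j(p)$ over the two sides and equals $\|x\|+O(\eta)$ in the slab. Summing over $j$,
$$
\mathrm M_{\widetilde\Psi_t}-\mathrm M_{\Psi_t}=\eta h+O(\eta^2). \tag{10}
$$

*Step 6: advancing along the path.* The two slabs $\{|n_j\cdot u|\le pw^0\}$ do not depend on $t$, and they cover a fraction $O(\eta)$ of each sphere. Outside them, $\Psi_t=\lambda_t\psi_t^\kappa$. The gradients of both of these functions change by $O(\eta)$ when $t$ increases by $\eta$. Hence
$$
\mathrm M_{\Psi_{t+\eta}}-\mathrm M_{\Psi_t}=\mathrm M_{t+\eta}-\mathrm M_t+O(\eta^2).
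$$
Together with (6) and (10), this gives $\mathrm M_{\Psi_{t+\eta}}-\mathrm M_{\widetilde\Psi_t}\ge\eta\Delta/4$ for small $\eta$.

Apply Lemma 1 with $F(X,Y)=V(X)-V(Y)$, and then (9):
$$
V(\Psi_{t+\eta})\ge V(\widetilde\Psi_t)=V(\Psi_t)+o(\eta).
$$
Adding these $1/\eta$ inequalities gives $V(\Psi_1)\ge V(\Psi_0)+o(1)$. Letting $\eta\to0$ and using (F1), we obtain $V(\psi_1^\kappa)\ge V(\psi_0^\kappa)$. ∎

### Proof of Corollary 1

Sufficiency follows from (2). For necessity, Proposition 1 gives $\mathbb Eg(X)=v(\mathbb E\|X\|)$ for all bounded $X$, with $v$ nondecreasing. Constant vectors give $g(x)=v(\|x\|)$. Two-point laws then show that $v$ is affine. ∎

### Proof of Proposition 2

The duality estimate that opens the proof is standard in the stability literature cited in Section 1.2.

Realize $X=\nabla\psi(U)$ and $Y=\nabla\phi(U)$, and write $W=W_1(X,Y)$, which we may assume positive. Extend $\psi$ to an $R$-Lipschitz convex function on $\mathbb R^d$. The function $\psi^*(x)=\sup_{\|u\|\le2}\{x\cdot u-\psi(u)\}$ is 2-Lipschitz. Put
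$$
D=\psi(U)+\psi^*(Y)-U\cdot Y\ge0 .
$$
The pair $(U,Y)$ maximizes $\mathbb E\,U\cdot Y$ among couplings of its marginals, so $\mathbb E\,U\cdot(X-Y)\le W$. Since $\psi(U)=U\cdot X-\psi^*(X)$, it follows that $\mathbb ED\le3W$.

Let $b(z)=\psi(U+z)-\psi(U)-z\cdot X$. For $\|z\|\le t\le1$, the definition of $\psi^*$ gives $D\ge z\cdot(Y-X)-b(z)$. As $b$ is convex and nonnegative, $b(z)\le2^d\bar b$, where $\bar b$ is its average over the ball of radius $2t$. Hence
$$
t\|X-Y\|\le D+2^d\bar b .
$$

Now $\bar b$ is half the average over $z$ of the second difference $\psi(U+z)+\psi(U-z)-2\psi(U)$. This difference is nonnegative, and its integral along any line parallel to $z$ is at most $2R\|z\|^2$. The density of $\mathrm U_d$ is bounded on $\{\|u\|>p\}$. Therefore
$$
\mathbb E\big[\|X-Y\|;\ \|U\|>p\big]\le3W/t+C_{d,p}Rt .
$$
Take $t=\sqrt{W/(2R)}\le1$. The result follows because $\mathbb M_X(p)=\mathbb E\|X\|-\mathbb E[\|X\|;\|U\|>p]$ and $\big|\mathbb E\|X\|-\mathbb E\|Y\|\big|\le W\le\sqrt{2RW}$. ∎

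### Proof of Proposition 3

For almost every $p$, $\psi$ is differentiable almost everywhere on the sphere of radius $p$. By mollification and scaling, we may thus take $p=1$ and $\psi$ smooth near the closed ball. Integrating the positive part of (4) gives $\|\nabla\psi(0)\|\le C\,\mathrm M_\psi(1)$. After subtracting the tangent plane at the origin and normalizing, we may assume
$$
\psi\ge0,\qquad\psi(0)=0,\qquad\mathrm M_\psi(1)\le1 .
$$

Put $f_p(\theta)=\psi(p\theta)$ and $b(\theta)=\psi'(1,\theta)$. Then $0\le\psi'\le b$, $f_1\le b$ and $\int b\,d\sigma\le1$. By (F3), $\psi\le C$ on the closed ball of radius $1/2$.

Evaluate the tangent plane at $u$ at the point of norm $1/2$ in the direction of $\nabla\psi(u)$. This gives $\|\nabla\psi\|\le2\psi'+C$. It therefore suffices to prove
$$
\int\!\!\int_0^1\psi'(p,\theta)^{q_*}\,dp\,d\sigma(\theta)\le C. \tag{11}
$$

Let $\nabla_S^2$ denote the Hessian on the sphere. By convexity, $\nabla_S^2f_p+p\psi'\,\mathrm{Id}$ is positive semidefinite. Its trace integrates to $(d-1)p\int\psi'\,d\sigma\le d-1$. Hence $\|\nabla^2_Sf_p\|_{L^1(\sigma)}\le C$, uniformly in $p$.

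*The case $d\ge3$.* The function $f_1$ and its gradient also have $L^1$ norms at most one, so $\|f_1\|_{W^{2,1}}\le C$. We use the Sobolev embedding
$$
W^{2,1}(\mathcal S^{d-1})\subset L^{(d-1)/(d-3)}(\mathcal S^{d-1}),
$$
which also holds for $d=3$, with target $L^\infty$ (Adams and Fournier, 2003, Theorem 4.12, applied in charts). Since
$$
\int_0^1(\psi')^{q_*}\,dp\le b^{2/(d-1)}f_1 ,
$$
Hölder's inequality with exponents $(d-1)/2$ and $(d-1)/(d-3)$ gives (11).

*The case $d=2$.* Here $q_*=3$, and the bound on second derivatives makes the $f_p$ uniformly Lipschitz on the circle. For $L>1$, the function
$$
e_L(\theta)=\int_0^1(\psi'-L)_+\,dp=\max_{0\le p\le1}\{f_1(\theta)-f_p(\theta)-L(1-p)\}
$$
is therefore $C$-Lipschitz. It vanishes outside the set $\{b>L\}$, whose measure $\sigma_L$ is at most $1/L<1$. Every point of that set is within distance $2\pi\sigma_L$ of its complement. Thus $\int e_L\,d\sigma\le C\sigma_L^2\le C\sigma_L/L$, and
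$$
\int\!\!\int_0^1(\psi')^3\,dp\,d\sigma\le8+C\int_1^\infty L\int e_L\,d\sigma\,dL\le8+C\int_0^\infty\sigma_L\,dL\le C .
$$
This proves (11). ∎

### Proof of Proposition 4

*Sufficiency.* We may assume $\|X\|_r=1$. The case $r=1$ follows from (2). If $r=\infty$, then $\mathrm M_Y\le1$ almost everywhere, and we let $p\uparrow1$ in Proposition 3.

For the other cases, realize $Y=\nabla\phi(U)$ and put
$$
J_k=[1-2^{-k},1-2^{-k-1}),\qquad Y_k=Y\,\mathbf 1\{\|U\|\in J_k\},\qquad k\ge0 .
$$

Let $1<r<\infty$. Dominance and Jensen's inequality give $\int_0^1\mathrm M_Y^r\le1$. By Hölder's inequality, $\|Y_k\|_1\le2^{k/r-k}$. Also $\mathrm M_Y\le2^{(k+2)/r}$ on a subset of $J_{k+1}$ of positive measure, so Proposition 3 gives $\|Y_k\|_{q_*}\le C2^{k/r}$.

It suffices to treat $1<q<q_d(r)$. Write $1/q=\vartheta+(1-\vartheta)/q_*$. The condition $q<q_d(r)$ means exactly that $\vartheta>1/r$. Interpolation gives $\|Y_k\|_q\le C2^{k(1/r-\vartheta)}$, which is summable.

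Now let $r<1$, and assume only $X\succeq^2Y$. Let $\psi$ be the potential of $X$ and $y\in\partial\psi(0)$. By (4), $\|y\|\le C$. Put
$$
\bar\psi=\psi-\psi(0)-y\cdot u\ge0,\qquad H(\theta)=\int_0^1\bar\psi'(p,\theta)^r\,dp ,
$$
so that $\int H\,d\sigma\le C$. Since $\bar\psi'$ is nonnegative and nondecreasing in $p$, we have $\bar\psi'(p,\theta)^r\le H(\theta)/(1-p)$, and
$$
\bar\psi(p\theta)^r\le\big(\bar\psi'(p,\theta)^{1-r}H(\theta)\big)^r\le(1-p)^{r-1}H(\theta).
$$

Fact (F3) with $p=1-\delta$ gives $\bar\psi\le C\delta^{1-(d+1)/(2r)}$ on the ball of radius $1-2\delta$. By convexity, $\|\nabla\psi\|\le C\delta^{-(d+1)/(2r)}$ on the ball of radius $1-3\delta$. As $\mathbb E\|X\|^r=1$,
$$
\mathbb M_Y(1-3\delta)\le\mathbb M_X(1-3\delta)\le C\delta^{-(d+1)(1-r)/(2r)}=C\delta^{1-1/q_d(r)} .
$$
For $q<q_d(r)<1$, Hölder's inequality now yields
$$
\mathbb E\|Y_k\|^q\le|J_k|^{1-q}\,\mathbb M_Y(1-2^{-k-1})^q\le C2^{-k(1-q/q_d(r))},
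$$
which is summable.

*Necessity.* The density of $1-|\theta_1|$ at $x$ near zero is comparable to $x^{(d-3)/2}$. Hence, uniformly in $p\in(0,1)$ and $\delta\in[0,1]$,
$$
\int(1+\delta-p|\theta_1|)^{-a}\,d\sigma(\theta)\asymp
\begin{cases}
(1+\delta-p)^{(d-1)/2-a},&a>(d-1)/2,\\
1,&0<a<(d-1)/2 .
\end{cases} \tag{12}
$$

For $t>0$ and small $\delta>0$, define the symmetric vectors
$$
T=\operatorname{sign}(U_1)(1+\delta-|U_1|)^{-(d+1)/(2t)}e_1,\qquad S=\mathrm M_T(\|U\|)\frac U{\|U\|}.
$$
The function $\mathrm M_T$ is continuous, increasing and bounded away from zero. Both displayed maps are gradients of tame convex functions, and $\mathrm M_S=\mathrm M_T$. By (12) with $a=(d+1)/2$,
$$
\|T\|_t\asymp(\log1/\delta)^{1/t}\qquad\text{as }\delta\to0 .
$$

If $t>q_*$, then (12) shows that $\|S\|_\infty$ stays bounded. So (3) fails for $r=\infty$ and every $q>q_*$.

If $t<q_*$, define $s$ by $1/s=(d+1)/(2t)-(d-1)/2$. Then $\mathrm M_T(p)\asymp(1+\delta-p)^{-1/s}$, and so
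$$
\|S\|_s\asymp(\log1/\delta)^{1/s}.
$$
We apply this in two ways.

- For $1<r<\infty$, take $t=q_d(r)$, so that $s=r>t$, and set $(X,Y)=(2S,T)$.
- For $r<1$, take $t=r$, so that $s=q_d(r)<t$, and set $(X,Y)=(2T,S)$.

In both cases $\inf_p(\mathrm M_X-\mathrm M_Y)>0$ and $\|Y\|_{q_d(r)}/\|X\|_r\to\infty$. Thus (3) fails for all $q\ge q_d(r)$. Lemma 1, applied to $F(X,Y)=C\|X\|_r-\|Y\|_q$, shows that it also fails among regular symmetric laws.

Finally, let $r=1$ and $q>1$. Choose a finite $r'>1$ with $q_d(r')\le q$. Since $\|X\|_1\le\|X\|_{r'}$, failure for $(q,r')$ implies failure for $(q,1)$. By (2), all these counterexamples also apply to $\succeq^2$. ∎
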